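# Sharp phase bounds for the weighted matroid intersection auction, and one scan that removes the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Terao's auction finds a $(1-5\varepsilon)$-approximation for weighted matroid intersection on $n$ elements in $O(\varepsilon^{-1}\log n+\varepsilon^{-2})$ phases. We show that both terms are necessary. For sufficiently small $\varepsilon$ and $n\ge 1/\varepsilon$, its worst-case number of phases is
$$\log_{1+\varepsilon}\frac{n}{\log n}+\Theta(\varepsilon^{-2}).$$
When $n/\log n\ge\varepsilon^{-4}$, the lower bound holds on a bipartite graph for every process that keeps three invariants of the auction, even one that knows the instance in advance.

The bound does not extend to arbitrary algorithms. One preliminary scan that discards elements reduces the count to $O(\varepsilon^{-2})$, with ratio $1-9\varepsilon$. This gives a deterministic $(1-\eta)$-approximation with $O(\eta^{-2})$ passes and $O(r)$ stored elements, where $r$ is the maximum size of a common independent set.

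## 1 The two terms and the main statements

The analysis in [3] bounds the phases of Terao's auction [2] by a sum of two terms. Write $\beta=1+\varepsilon$. The first term pays for lowering the best utility of a basis to the order of $\mathrm{OPT}$, by a factor $\beta$ per phase. The second pays for price increases.

One instance forces both costs in succession. A few heavy items, with values in ratio $\beta$, distract all bidders and are sold one per phase. Afterwards a large block of items must be repriced $\Omega(1/\varepsilon)$ times by a small group of unmatched bidders. Each bidder in this instance needs about $\varepsilon^{-1}\log n$ edges. We show that a logarithmic factor of this kind is unavoidable, which is why $n/\log n$ appears in place of $n$.

Let $T(n,\varepsilon,\delta)$ be the least number of phases after which the best boundary state has weight at least $(1-\delta)\mathrm{OPT}$, on every instance with at most $n$ elements and under all scan orders and tie-breaking choices. Logarithms without a base are natural.

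**Theorem 1.** *Let $0<\varepsilon\le1/10$, $5\varepsilon\le\delta<1$, $n\ge3$, and $m=\min\{n,1/\delta\}$. Then*
$$T(n,\varepsilon,\delta)\le\log_\beta\frac n{\log n}+\frac{34m}{\varepsilon}.$$
*If also $n\ge300$ and $\delta\le1/(4000\log(1/\varepsilon))$, then*
$$T(n,\varepsilon,\delta)\ge\log_\beta\frac n{\log n}+\frac{m}{800\varepsilon},$$
*and a single instance forces this many phases under every scan order.*

For large $n$, the lower bound needs only three invariants, stated precisely in Section 2.3. Utilities approximate weight minus price, consecutive solutions lie in one maximum-utility basis, and an element keeps its price while it stays in the solution. We call a process with these invariants an *$\varepsilon$-auction*. An element is *demanded* at a phase boundary if it belongs to some maximum-utility basis there.

**Theorem 2.** *Let $0<\varepsilon\le\delta\le1/40$, $n\ge3$, and $n/\log n\ge\varepsilon^{-4}$. There is a weighted simple bipartite graph with at most $n$ edges and the following property. In every $\varepsilon$-auction, the edges demanded at boundaries $0,\dots,T-1$ contain a matching of weight at least $(1-\delta)\mathrm{OPT}$ only if*
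$$T\ge\log_\beta\frac{\varepsilon^4n}{\log n}+\frac1{400\,\varepsilon\delta}.$$

Within these invariants, the bound therefore survives larger bids, random or optimal scan orders, and restarts. It also survives solving the problem exactly on all elements ever accepted.

The first term can nevertheless be removed by changing the input to the auction.

**Theorem 3.** *Let $0<\varepsilon\le1/10$. One scan determines a subset $E'$ of the ground set such that $\lceil8\varepsilon^{-2}\rceil$ phases of the unchanged auction on $E'$ give a $(1-9\varepsilon)$-approximation for the whole instance.*

*Consequently, for $0<\eta<1$, weighted matroid intersection has a deterministic $(1-\eta)$-approximation using $O(\eta^{-2})$ passes, $O(n\eta^{-2}\log(2r))$ independence queries, and memory for $O(r)$ elements and numbers.*

Price wars go back to Bertsekas [4]. The closest earlier lower bound is due to Konrad, Naidu, Walton, and Wang [5]. They show that the unweighted auction of Assadi, Liu, and Tarjan can take $\Omega(\varepsilon^{-2})$ rounds on a path when its maximal matchings are chosen adversarially. Theorem 2 uses weights, leaves every choice to the auction, and has a term growing with $n$.

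Theorem 3 matches the unweighted bounds of Huang and Kobayashi [1, Theorem 1.3]. For weights with aspect ratio $W$, they obtain $O(\eta^{-2})$ passes with space $O(r\lceil1/\eta\rceil^{1/\eta}\log W)$, through the reduction of Dudeja and Grilnberger [6]. Quanrud's randomized algorithm [7] uses $O(\eta^{-1}\log n)$ passes and $O(r\eta^{-1}\log^2n)$ space, as noted in [1]. The current version of [2] keeps the logarithmic term, with a matroid rank in place of $n$.

## 2 The auction and the facts we use

### 2.1 States and phases

Let $M_i=(E,\mathcal I_i)$, $i=1,2$, be loopless matroids with rank functions $\mathrm{rk}_i$, and let $w>0$. Then $w_{\max}\le\mathrm{OPT}$.

An independent set $X$ with labels $\pi\ge0$ *induces prices* $p$. A member of $X$ is priced at its label. Another element $e$ has price zero if $X+e$ is independent. Otherwise its price is the smallest label on the circuit in $X+e$. Equivalently, for $\theta>0$,
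$$\{p\ge\theta\}=\operatorname{span}\{x\in X:\pi(x)\ge\theta\}.\tag{1}$$
To *insert* $e$ with a given label, add it to $X$. If a circuit appears, delete an old element of smallest label from that circuit.

The auction of [3] holds a labelled common independent set $X$ of *owners*, initially empty, with prices induced in $M_2$. Let $\lceil\cdot\rceil_\Lambda$ round positive numbers up to the grid $\Lambda=\{2w_{\max}\beta^{-k}:k\ge0\}$ and leave zero fixed. Utilities are
$$q(e)=\begin{cases}(1+2\varepsilon)w(e)-\pi(e),&e\in X,\\ \lceil(w(e)-p(e))^+\rceil_\Lambda,&e\notin X.\end{cases}$$
Subscript $t$ denotes the state at boundary $t$, after $t$ phases. The next phase runs as follows.

1. Take a $q_t$-maximum basis $B\supseteq X_t$ of $M_1$, and put $Y=X_t$.
2. Scan $E\setminus X_t$. For the current element $e$, let $\lambda=q_t(e)$ and let $u=w(e)-p(e)$ at the current prices. Accept $e$ if
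$$B_{>\lambda}\cup Y_{=\lambda}\cup\{e\}\in\mathcal I_1,\qquad u>0,\qquad u+\varepsilon w(e)\ge\lambda,$$
where the subscripts refer to $q_t$.
3. On acceptance, immediately add $e$ to $Y$ and insert it into $X$ with label $p(e)+\varepsilon w(e)$.

Let $Y_t$ be the final value of $Y$, and put
$$A_t=Y_t\setminus X_t,\qquad P_t=\pi_t(X_t),\qquad Q_t=\max_{I\in\mathcal I_1}q_t(I),\qquad D_t=P_t+Q_t.$$

### 2.2 Facts from earlier work

The following statements are proved in [2] and [3, Sections 2–4].

(i) $X_t\cup X_{t+1}\subseteq Y_t$, and some $q_t$-maximum basis $C_t$ of $M_1$ contains $Y_t$. We fix such a basis.

(ii) Prices never decrease, and $P_{t+1}-P_t=\varepsilon w(A_t)$.

(iii) We have $q_t\ge0$ and $D_t\ge\mathrm{OPT}$. Both $P_t$ and $q_t(X_t)$ are at most $\beta\,\mathrm{OPT}$.

(iv) Define $d$ to be $q_t$ on $X_t$, $q_t+\varepsilon w$ on $A_t$, $q_t/\beta$ on $C_t\setminus Y_t$, and $q_{t+1}$ outside $C_t$. Then $d\ge q_{t+1}$, and $C_t$ is a $d$-maximum basis [3, proof of Lemma 2].

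(v) $D_{t+1}-D_t\le-\frac\varepsilon\beta\bigl(D_t-(1+2\varepsilon)w(X_t)\bigr)+3(P_{t+1}-P_t)$.

We also use two classical results. For $f\ge0$, the greedy algorithm gives
$$\rho_i(f):=\max_{I\in\mathcal I_i}f(I)=\int_0^\infty\mathrm{rk}_i\{f\ge\theta\}\,d\theta.\tag{2}$$
The weight-splitting theorem [8] says that, for an optimal common independent set $O$, one can write $w=a+b$ so that $O$ maximizes $a$ over $\mathcal I_1$ and $b$ over $\mathcal I_2$. In particular, $\rho_1(a^+)+\rho_2(b^+)=\mathrm{OPT}$.

### 2.3 Three invariants

Consider any sequence of common independent sets $X_t$ with $X_0=\emptyset$, labels $\pi_t\ge0$, prices $p_t$ induced in $M_2$, and functions $q_t:E\to\mathbb R$. It is an *$\varepsilon$-auction* if the following hold for all $t$.

**(I1)** Every $e$ satisfies $|q_t(e)-(w(e)-p_t(e))^+|\le2\varepsilon w(e)$. If $e\notin X_t$ and $X_t+e\in\mathcal I_2$, then $w(e)\le q_t(e)<\beta w(e)$.

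**(I2)** Some $q_t$-maximum basis of $M_1$ contains $X_t\cup X_{t+1}$.

**(I3)** $\pi_{t+1}=\pi_t$ on $X_t\cap X_{t+1}$.

Prices need not be monotone, and no rule for computing the sequence is assumed.

Every execution of the algorithm is an $\varepsilon$-auction. The utility formula and $q_t\ge0$ give (I1), and (i) gives (I2). Invariant (I3) holds because members of $X_t$ are not scanned.

## 3 The lower bound from a ladder and a price war

In a bipartite graph, let $M_1$ allow one edge per *bidder* and $M_2$ one edge per *item*. An item is *sold* at time $t$ if $X_t$ covers it. All edges at an item have the same price, which is zero if the item is unsold. A bidder *demands* the items whose edges maximize $q_t$ among her edges.

In our graph, every edge at an item $i$ has the same weight $v(i)$, the item's value. The invariants have three consequences.

(a) An item sold at time $t$ is demanded by its buyer at times $t-1$ and $t$. This is (I2).

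(b) If a bidder is adjacent to two unsold items with $v(i)\ge\beta v(i')$, she does not demand $i'$. This is the second part of (I1).

(c) If an item is sold at times $t$ and $t+1$ at different prices, its buyer at time $t+1$ is unmatched at time $t$. Indeed, her edge is new by (I3), and $X_t\cup X_{t+1}\in\mathcal I_1$.

**The graph.** Fix $0<\varepsilon\le\delta\le1/40$ and an integer $J\ge0$. Set
$$K=\Bigl\lfloor\frac1{10\varepsilon}\Bigr\rfloor-1,\qquad G=K\Bigl\lfloor\frac1{5\delta}\Bigr\rfloor,\qquad L=G-2K,\qquad N=\lceil82\beta^J\rceil.$$
Then
$$K\ge\frac1{20\varepsilon},\qquad L\ge\frac1{200\varepsilon\delta},\qquad G\le\frac1{50\varepsilon^2}.\tag{3}$$
There are $J$ *shared* items, with values $\beta,\beta^2,\dots,\beta^J$. There are also $N$ groups. Each has $G$ bidders and the following $G$ *private* items:

- $L$ *block* items of value $1$;
- *rungs* $R_1,\dots,R_K$, with $v(R_j)=1-5j\varepsilon$;
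- $K$ *exits* of value $1-5(K+1)\varepsilon\ge1/2$.

Each bidder is adjacent to all shared items and to all private items of her group.

**Lemma 4.** *Every matching of weight at least $(1-\delta)\mathrm{OPT}$ uses an exit. No $\varepsilon$-auction demands an exit before time $J+L/2$.*

*Proof.* Let $V$ be the total value of the private items. They can all be matched, so $V\le\mathrm{OPT}$, and clearly $V\le NG$. The shared items have total value less than $\beta^{J+1}/\varepsilon\le NK/4$. A matching without exits therefore weighs at most
$$V-\frac{NK}2+\frac{NK}4\le\Bigl(1-\frac K{4G}\Bigr)V<(1-\delta)\mathrm{OPT}.$$

*The shared items take $J$ phases.* We claim that, for $0\le k\le J$, no item of value at most $\beta^{J-k}$ is demanded before time $k$. This is vacuous for $k=0$. If it holds for some $k<J$, then all these items are unsold at time $k$, by (a). They include the shared item of value $\beta^{J-k}$, so (b) proves the claim for $k+1$. In particular, no private item is demanded before time $J$, and all are unsold at time $J$.

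*The rungs are reached in order.* Suppose an exit is first demanded at time $\tau_{K+1}$. Call it $R_{K+1}$ and consider its group. While any block item is unsold, no rung or exit is demanded. The unsold block item offers utility at least $1$, whereas a rung or exit offers at most $(1+2\varepsilon)(1-5\varepsilon)<1$.

Let $t_0$ be the last time up to $\tau_{K+1}$ at which a block item is unsold. Then $J\le t_0<\tau_{K+1}$. For $j\le K$, let $\tau_j$ be the first time after $t_0$ at which $R_j$ is demanded. Whenever $\tau_j$ exists, including for $j=K+1$, the item $R_j$ is not demanded at time $\tau_j-1$. It is therefore unsold at time $\tau_j$.

By (b), $R_j$ must be sold at time $\tau_{j+1}$. By (a), it was demanded one step earlier, and that time cannot be $t_0$. Downward induction shows that all these times exist and that
$$J\le t_0<\tau_1<\dots<\tau_{K+1}.$$

*Each rung forces the whole block to be repriced.* Let $p$ be the price of a block item at time $\tau_j$. Some bidder demands the unsold item $R_j$, so (I1) gives
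$$1-p-2\varepsilon<\beta(1-5j\varepsilon).$$
The buyer of the block item demands it and is also adjacent to $R_j$. Hence
$$1-5j\varepsilon\le(1-p)^++2\varepsilon.$$
Since $1-5j\varepsilon\ge1/2$, these inequalities imply
$$(5j-3)\varepsilon<p\le(5j+2)\varepsilon.$$
The intervals for different $j$ are disjoint. Every block item thus changes price between $\tau_j$ and $\tau_{j+1}$.

Throughout this period the whole block is sold, so at most $G-L=2K$ bidders of the group are unmatched. By (c), at most $2K$ block prices change per phase. Therefore $\tau_{j+1}-\tau_j\ge L/(2K)$. Summing over $j=1,\dots,K$ finishes the proof. ∎

To prove Theorem 2, choose
$$J=\Bigl\lfloor\log_\beta\frac{\varepsilon^4n}{\log n}\Bigr\rfloor\ge0.$$
Since $J\le2\varepsilon^{-1}\log n$, the number of edges is
$$NG(G+J)\le83\beta^J\cdot\frac1{50\varepsilon^2}\cdot\frac{\log n}{10\varepsilon^2}\le n.$$
Lemma 4 requires $T\ge J+1+L/2$, and (3) gives the stated bound. ∎

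## 4 Contraction above a threshold

We return to the algorithm, with $\varepsilon\le1/10$. The exchange argument of [3] also controls the part of the utilities lying above a moving threshold. Put $Q_t(\theta)=\rho_1((q_t-\theta)^+)$, so that $Q_t(0)=Q_t$.

**Lemma 5.** *For $s\le t$ and $\theta\ge0$,*
$$Q_t(\beta^{s-t}\theta)\le\beta^{s-t}Q_s(\theta)+3\beta\,\mathrm{OPT}.$$

*Proof.* By the exchange criterion, a maximum basis remains maximum when a nondecreasing function is applied to all weights. Apply this to (iv). Since $d\ge q_t/\beta$ on $C_t$,
$$\begin{aligned}
Q_{t+1}(\theta/\beta)&\le\sum_{c\in C_t}(d(c)-\theta/\beta)^+\\
&\le\frac{Q_t(\theta)}\beta+\frac\varepsilon\beta q_t(Y_t)+\varepsilon w(A_t)\\
&\le\frac{Q_t(\theta)}\beta+\varepsilon\,\mathrm{OPT}+2(P_{t+1}-P_t).
\end{aligned}$$
The last line uses (ii), (iii), and $q_t(A_t)\le\beta w(A_t)$. When this inequality is iterated, the middle terms form a geometric sum of at most $\beta\,\mathrm{OPT}$. The price terms contribute at most $2\beta\,\mathrm{OPT}$. ∎

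Once $Q$ is of order $\mathrm{OPT}$, the remaining time does not depend on $n$.

**Lemma 6.** *If $Q_s\le13\beta\,\mathrm{OPT}$ and $5\varepsilon\le\delta<1$, then $w(X_t)\ge(1-\delta)\mathrm{OPT}$ for some $t\le s+33/(\varepsilon\delta)$.*

*Proof.* At a boundary that misses this target,
$$D_t-(1+2\varepsilon)w(X_t)\ge(\delta-2\varepsilon)\mathrm{OPT}\ge\tfrac35\delta\,\mathrm{OPT}.$$
If boundaries $s,\dots,s+k-1$ all miss it, summing (v) gives
$$\frac{3\varepsilon\delta k}{5\beta}\mathrm{OPT}\le Q_s+3P_{s+k}\le16\beta\,\mathrm{OPT}.$$
Hence $k\le80\beta^2/(3\varepsilon\delta)<33/(\varepsilon\delta)$. ∎

## 5 One count of the active elements

Call $e$ *active* at time $t$ if it belongs to
$$F_t=\{e\in C_t\setminus X_t:q_t(e)>0\}.$$
Thus $Q_t=q_t(X_t)+q_t(F_t)$.

**Lemma 7.** *Each element is active at most $3/\varepsilon$ times.*

*Proof.* Fix $e$ and write $w=w(e)$. Define $\lambda_t=\lceil(w-p_t(e))^+\rceil_\Lambda$, whether or not $e$ is an owner. This sequence is nonincreasing and starts below $\beta w$.

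Suppose $e\in F_t$, so that $\lambda_t=q_t(e)>0$. When $e$ is scanned, $Y+e\subseteq C_t$. The parts of $B$ and $C_t$ with utility above $\lambda_t$ have the same span, so $e$ passes the independence test.

If $e$ is accepted, its price rises by $\varepsilon w$. If it is rejected, then $u\le0$ or $u<\lambda_t-\varepsilon w$. In each case,
$$(w-p_{t+1}(e))^+\le(\lambda_t-\varepsilon w)^+.$$
Since $\lambda_t-\varepsilon w<\lambda_t/\beta\in\Lambda$, rounding gives
$$\lambda_{t+1}\le\min\{\lambda_t/\beta,\ \beta(\lambda_t-\varepsilon w)^+\}\le\Bigl(\lambda_t-\frac{\varepsilon w}{2\beta}\Bigr)^+.$$
For the last step, use the first bound when $\lambda_t\ge w/2$ and the second otherwise. Therefore $e$ is active at most $2\beta^2/\varepsilon+1\le3/\varepsilon$ times. ∎

**The upper bound in Theorem 1.** Put $t_1=\lceil\log_\beta(n/\log n)\rceil$. Since $\log n\le\sqrt n$, we have $t_1\ge(\log n)/(2\varepsilon)$. By Lemma 7, some $s<t_1$ satisfies
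$$|F_s|\le\frac{3n}{\varepsilon t_1}\le\frac{6n}{\log n}.$$
Let $\theta=\beta^{1-s}w_{\max}$. As $Q_0(\beta w_{\max})=0$, Lemma 5 gives $Q_s(\theta)\le3\beta\,\mathrm{OPT}$. Consequently,
$$Q_s\le q_s(X_s)+Q_s(\theta)+\theta|F_s|\le\Bigl(4\beta+6\beta^{1-s}\frac n{\log n}\Bigr)\mathrm{OPT}.$$
A second application of Lemma 5, with threshold zero, gives $Q_{t_1}\le13\beta\,\mathrm{OPT}$. Lemma 6 now yields
$$T(n,\varepsilon,\delta)\le\log_\beta\frac n{\log n}+\frac{34}{\varepsilon\delta}.$$

Lemma 7 also gives a time $t\le3n/\varepsilon$ with $F_t=\emptyset$. At that time $\mathrm{OPT}\le D_t=(1+2\varepsilon)w(X_t)$. This covers the case $m=n$.

**The lower bound in Theorem 1.** The assumption on $\delta$ implies
$$\log_\beta\varepsilon^{-4}\le\frac{5\log(1/\varepsilon)}\varepsilon\le\frac1{800\varepsilon\delta}.\tag{4}$$
Members of $X_{t+1}$ are demanded at time $t$. If $n/\log n\ge\varepsilon^{-4}$, the result therefore follows from Theorem 2 and (4).

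Otherwise, (4) and the inequality $48\log n\le n$ for $n\ge300$ give $\log_\beta(n/\log n)\le m/(24\varepsilon)$. It then suffices to force $m/(12\varepsilon)$ phases, which an ordinary price war does.

Let $\ell=\lfloor m/3\rfloor\ge m/4$. Take elements $x_0,\dots,x_\ell$ of weight $1$ and an element $y$ of weight $1/2$. The only circuit of $M_1$ is $\{x_0,y\}$, and the only circuit of $M_2$ is $\{x_0,\dots,x_\ell\}$. Then $\mathrm{OPT}=\ell+1/2$. Since $1/(2\ell+1)>\delta$, every $(1-\delta)$-approximation contains $y$.

Suppose $y$ is first accepted in the phase starting at boundary $t$. By (i), $x_0\notin X_t$ and $q_t(x_0)\le q_t(y)<\beta/2$. Hence $p_t(x_0)>0.45$. This requires $x_1,\dots,x_\ell$ to be owners with prices above $0.45$. By (ii), more than $0.45\ell/\varepsilon$ acceptances have occurred.

The first phase accepts the first $\ell$ elements $x_i$ that it scans, and at most $\ell+1$ in total. Each later phase before boundary $t$ starts with only one $x_i$ outside the solution, so it accepts at most one element. Thus $\ell+t>0.45\ell/\varepsilon$, and $t>\ell/(3\varepsilon)\ge m/(12\varepsilon)$. ∎

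## 6 One scan removes the logarithm

The shared items of Section 3 delay every bidder, although only a few bidders can buy them. The following scan keeps only a limited number of such options. It maintains a separate system of labels for each matroid, as does the local-ratio algorithm of Garg, Jordan, and Svensson [9]. The representation of prices by an independent set is from [1].

Let $\bar w(e)$ be $w(e)$ rounded up to a power of two. Maintain labelled sets $H\in\mathcal I_1$ and $Z\in\mathcal I_2$, initially empty. Let $h$ and $z$ be the prices they induce in $M_1$ and $M_2$, respectively.

1. Scan $E$ in any order. *Record* $e$ if $h(e)<w(e)$ and $z(e)<w(e)$.
2. On recording $e$, insert it into $H$ with label $\bar w(e)$, and into $Z$ with label $z(e)+\varepsilon^2w(e)$.
3. After the scan, let $E'=\{e:h(e)\ge w(e)\}$.

**Lemma 8.** *Let $\mathrm{OPT}'$ be the optimum on $E'$. Then*
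$$\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}',\qquad\max\{w(I):I\in\mathcal I_1,\ I\subseteq E'\}\le\frac{3\,\mathrm{OPT}'}{\varepsilon^2}.$$

*Proof.* Consider inserting an element of price $p$ with a label $p'>p$. For $\theta\le p$, the circuit lies above the threshold, so the exchange preserves the span in (1). For $p<\theta\le p'$, that span gains the new element as a generator and loses none. Higher thresholds are unaffected. In particular, $h$ and $z$ never decrease.

Let $S$ be the set of recorded elements. Then $S\subseteq E'$. For every power of two $\lambda$,
$$\{e\in S:\bar w(e)=\lambda\}\in\mathcal I_1,\tag{5}$$
because $h(e)<\lambda$ at recording shows that $e$ is not spanned by the earlier members of this set.

Apply weight splitting on $E'$, take positive parts, and extend by zero to $E$. We obtain $a,b\ge0$ with
$$a+b\ge w\ \text{ on }E',\qquad\rho_1(a)+\rho_2(b)=\mathrm{OPT}'.$$
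Let $U=\{e\in S:a(e)>\varepsilon w(e)\}$. By (5), and by (2) on the disjoint intervals $(\varepsilon\lambda/4,\varepsilon\lambda/2]$,
$$w(U)\le\sum_\lambda\lambda\,\mathrm{rk}_1\{a\ge\varepsilon\lambda/2\}\le\frac4\varepsilon\rho_1(a).\tag{6}$$

With $b$ fixed, replay the scan and follow the quantity
$$\Phi=\rho_2\bigl(\max\{z,(1+2\varepsilon)b\}\bigr).$$
Initially $\Phi=(1+2\varepsilon)\rho_2(b)$. Recording $e$ changes the integrand in (2) only for $z(e)<\theta\le z(e)+\varepsilon^2w(e)$, and there by at most one. Thus $\Phi$ rises by at most $\varepsilon^2w(e)$.

If $e\notin U$, it does not rise at all. In that case $b(e)\ge(1-\varepsilon)w(e)$, so
$$z(e)+\varepsilon^2w(e)<(1+\varepsilon^2)w(e)\le(1+2\varepsilon)b(e),$$
and $e$ already belongs to every affected threshold set. By (6), the final value satisfies
$$\Phi\le(1+2\varepsilon)\rho_2(b)+4\varepsilon\rho_1(a).\tag{7}$$

An element outside $E'$ had $h(e)<w(e)$ when scanned and was not recorded. It therefore has $z(e)\ge w(e)$. It follows that $w\le a+\max\{z,(1+2\varepsilon)b\}$ on all of $E$, and
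$$\mathrm{OPT}\le\rho_1(a)+\Phi\le(1+4\varepsilon)\mathrm{OPT}'.$$

Each recording raises the sum of the labels of $Z$ by $\varepsilon^2w(e)$. By (1), (2), and (7),
$$\varepsilon^2w(S)=\rho_2(z)\le\Phi\le(1+2\varepsilon)\mathrm{OPT}'.$$
Finally, every $I\in\mathcal I_1$ contained in $E'$ satisfies $w(I)\le\rho_1(h)=\bar w(H)\le2w(S)$. This proves the second bound. ∎

*Proof of Theorem 3.* The auction on $E'$ starts with $Q_0\le3\beta\varepsilon^{-2}\mathrm{OPT}'$. After $s=\lceil\log_\beta\varepsilon^{-2}\rceil\le\varepsilon^{-2}$ phases, Lemma 5 gives $Q_s\le6\beta\,\mathrm{OPT}'$. By Lemma 6 with $\delta=5\varepsilon$, some boundary $t\le8\varepsilon^{-2}$ has
$$w(X_t)\ge\frac{1-5\varepsilon}{1+4\varepsilon}\mathrm{OPT}\ge(1-9\varepsilon)\mathrm{OPT}.$$

For the streaming statement, put $\varepsilon=\eta/10$. As in [1], first find a maximal common independent set greedily and truncate both matroids to twice its size. This preserves all common independent sets and makes both ranks at most $2r$. One pass computes $H$, which decides membership in $E'$. Another finds the largest weight in $E'$.

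Each phase then takes two passes. The first computes $B$: start from $X_t$, add the other elements of $E'$ one by one, and remove a least-utility element from each circuit formed, breaking ties in favor of keeping $X_t$. The second pass performs the scan.

Only a constant number of labelled independent sets are stored. By (1), a price or a smallest-label circuit element can be found by binary search with $O(\log(2r))$ independence queries; see [1, Lemma 2.4]. Each element needs $O(1)$ such searches per pass. ∎

The remaining $\varepsilon^{-2}$ term is necessary even after this scan. For $\varepsilon\le1/360$, take the graph of Section 3 with $J=0$ and $\delta=9\varepsilon$. Each item has at most $\varepsilon^{-2}/50$ edges, all of equal weight. Hence $z(e)<w(e)$ throughout, and $E'=E$. By Lemma 4, every $\varepsilon$-auction on $E'$ needs at least $1/(3600\varepsilon^2)$ phases to reach ratio $1-9\varepsilon$.

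## A The role of fixed owner prices

The delay caused by the shared items uses only (I1) and (I2). The second term of Theorem 2 also uses (I3), and this assumption cannot be dropped. The sequence below depends on an optimal solution, so it shows existence only and is not an algorithm.

**Proposition 9.** *Let $0<\varepsilon,\delta<1$. Every instance has a sequence satisfying (I1) and (I2), with $X_0=\emptyset$, such that $w(X_T)\ge(1-\delta)\mathrm{OPT}$ for $T=\lceil\log_\beta(\beta n/(\varepsilon\delta))\rceil$.*

*Proof.* Take an optimum $O$ and its splitting $w=a+b$. Both $a$ and $b$ are nonnegative on $O$. Define
$$\theta_t=\beta^{-t}w_{\max},\qquad X_t=\{o\in O:b(o)+\varepsilon w(o)>\beta\theta_t\},\qquad\pi_t=(b-\theta_t)^+.$$
These sets increase from $X_0=\emptyset$. Each member of $O\setminus X_T$ weighs at most $\delta w_{\max}/n$, which gives the approximation bound.

The set $X_t$ contains every $o\in O$ with $b(o)>\theta_t$. Since $O$ is $b$-maximum, any $e$ with $b(e)>0$ is spanned in $M_2$ by $\{o\in O:b(o)\ge b(e)\}$. By (1), $p_t\ge(b-\theta_t)^+$ on $E$, with equality on $O$.

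Let $q_t=a+\theta_t$ on $X_{t+1}$ and $q_t=(w-p_t)^+$ elsewhere. On $X_{t+1}$ we have $q_t-(w-p_t)^+=(\theta_t-b)^+<\varepsilon w$, so (I1) holds.

Also $q_t\le a^++\theta_t$, with equality on $X_{t+1}$. Any basis of $M_1$ extending $O$ is maximum for $a^++\theta_t$. Lowering weights outside a set preserves its containment in a maximum basis [1, Lemma 2.2]. This proves (I2). ∎
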